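# Optimal Overconfidence Bounds for Weak Supervision with Predictions Inside Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Programmatic weak supervision often builds a training set by keeping the instances whose predicted label probability is at least $1-t$. Álvarez, Mazuelas, An, and Dasgupta use the expectations of $d$ features to obtain a confidence interval for every group of instances, together with minimax predictions that lie in all the intervals. However, lying in the intervals does not ensure that the kept instances have an error rate close to $t$. This paper studies the smallest factor $\kappa$ for which some prediction inside the intervals has certified error rate at most $\kappa t$ at every threshold. For two classes and $\{0,1\}$-valued features, the worst-case factor is $\Theta(d\log d)$. It drops to $\Theta(\varepsilon^{-1}\log d)$ if predicted error rates may exceed the limits set by the intervals by a factor $1+\varepsilon$, with $d^{-1/2}\le\varepsilon\le1$. Both lower bounds hold with exactly known expectations. The second upper bound holds for any number of classes and real-valued features. It is attained by smoothing the minimax prediction, whose own factor is unbounded already with two labeling functions. These two upper bounds are existence results. For $n$ instances and $T$ classes, an explicit convex program achieves the factor $T(1+\ln n)$, and its leading constant is optimal.

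## I. Introduction

Programmatic weak supervision replaces manual annotation with inexpensive labeling functions (LFs), whose guesses are combined into probabilistic labels [1], [2]. These probabilities are often used through a threshold: an instance is kept if some label has probability at least $1-t$. A user who applies this rule expects about a fraction $t$ of the kept labels, or less, to be wrong.

Minimax methods avoid modeling the dependence among LFs by considering all the labelings compatible with a few expectations, such as the LFs' error rates [3], [4]. Álvarez et al. [1] use the resulting uncertainty set to give a confidence interval for the proportion of each label in any group. They prove that the minimax prediction (MMP) for the log-loss lies in every interval. They also propose to assess a threshold through the interval of the group that it selects.

That assessment can show that a threshold is unsafe, but it leaves open whether another prediction would make the thresholds safe. The question is circular, since changing the probabilities also changes the selected groups. The closest earlier work that we know of does not address it. Balsubramani [5] finds an optimal randomized selection separately for each abstention rate, without requiring the selections to be thresholds of a single prediction. The bounds in [6] evaluate a given classifier, and the decision rules in [7] act on a given forecast. The guarantees for subset selection in [8] assume conditional independence, and distribution-free calibration uses individually labeled instances [9].

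This paper determines how far the containment guarantee of [1] can be strengthened into a guarantee for thresholds. We call a prediction $\kappa$-reliable if the intervals certify an error rate of at most $\kappa t$ at every threshold $1-t$. The contributions are the following.

- We show that MMP is not $\kappa$-reliable for any fixed $\kappa$, even with two LFs whose error rates are known exactly.
- For two classes and $d$ binary features, we prove that the best factor for predictions inside the intervals is $\Theta(d\log d)$ in the worst case.
- In the same setting, we prove that a relative slack $\varepsilon\in[d^{-1/2},1]$ changes the optimal factor to $\Theta(\varepsilon^{-1}\log d)$. The upper bound holds for every nonempty uncertainty set of [1] and does not depend on the numbers of instances and classes.
- We give a convex program whose solution lies in the uncertainty set and is $T(1+\ln n)$-reliable. When the number of LFs is unrestricted, the constant $T$ cannot be improved.

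Section II formulates the problem, states the main result, and analyzes MMP. Section III proves the lower bounds. Sections IV and V prove the upper bounds with and without slack.

*Notation:* $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y=\{1,\dots,T\}$, $\mathbb I$ is the indicator function, $(x)_+=\max(x,0)$, and $H_n=\sum_{j\le n}1/j$. Absolute values and inequalities $\preceq$ between vectors act componentwise. Table I lists the recurring symbols.

**Table I. Recurring symbols**

| Symbol | Meaning |
|---|---|
| $n,\ T,\ m,\ d$ | numbers of instances, classes, LFs, and features |
| $\mathcal U$ | uncertainty set |
| $E_h(\mathcal I,y)$ | number of mistakes that $h$ predicts if group $\mathcal I$ is labeled $y$ |
| $C(\mathcal I,y)$ | worst-case number of such mistakes over $\mathcal U$ |
| $\mathcal S_{t,y}$ | instances with $h_i(y)\ge1-t$ |

## II. Reliability of thresholds based on uncertainty sets

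This section defines containment and reliability, and shows that the first does not imply the second.

### A. Problem formulation

Let $\Lambda_i$ be the LFs' outputs on instance $i$, and let $\Phi(\Lambda,y)\in\mathbb R^d$ be a feature mapping. The uncertainty set of [1] is

$$\mathcal U=\Big\{p\in\Delta(\mathcal Y)^n:\ \Big|\frac1n\sum_{i=1}^n\mathbb E_{p_i}\Phi(\Lambda_i,y)-\hat\tau\Big|\preceq\lambda\Big\},\tag{1}$$

where $\hat\tau$ estimates the features' expectation and $\lambda\succeq0$ is a tolerance. We assume throughout that $T\ge2$ and that $\mathcal U$ is nonempty. For a group $\mathcal I\subseteq\{1,\dots,n\}$ and a label $y$, let

$$E_p(\mathcal I,y)=\sum_{i\in\mathcal I}(1-p_i(y)),\qquad C(\mathcal I,y)=\max_{p\in\mathcal U}E_p(\mathcal I,y).$$

The function $C$ is monotone and subadditive in $\mathcal I$. The confidence interval of [1] is the range of $|\mathcal I|^{-1}\sum_{i\in\mathcal I}p_i(y)$ over $\mathcal U$, so its lower endpoint is $1-C(\mathcal I,y)/|\mathcal I|$.

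A prediction $h\in\Delta(\mathcal Y)^n$ is **$\varepsilon$-contained** if

$$E_h(\mathcal I,y)\le(1+\varepsilon)\,C(\mathcal I,y)\quad\text{for all }\mathcal I\text{ and }y.\tag{2}$$

For $T=2$ and $\varepsilon=0$, this says exactly that $h$ lies in all the intervals. For $T>2$, it involves only their lower endpoints. Every element of $\mathcal U$, including MMP, lies in all the intervals.

The threshold groups of $h$ are $\mathcal S_{t,y}=\{i:h_i(y)\ge1-t\}$ for $t\ge0$. The prediction is **$\kappa$-reliable** if

$$C(\mathcal S_{t,y},y)\le\kappa\,t\,|\mathcal S_{t,y}|\quad\text{for all }t\text{ and }y.\tag{3}$$

It is **strongly $\kappa$-reliable** if (3) holds with $t|\mathcal S_{t,y}|$ replaced by $E_h(\mathcal S_{t,y},y)$, which is no larger.

Condition (2) limits underconfidence and condition (3) limits overconfidence. Each is easy to meet alone; for example, the uniform prediction is 2-reliable.

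### B. The optimal factor

Consider all problems with $T=2$ and at most $d$ features with values in $\{0,1\}$, with arbitrary $n$, $\hat\tau$, and $\lambda$. Let $K(d,\varepsilon)$ be the infimum of the $\kappa$ such that each of these problems has an $\varepsilon$-contained, $\kappa$-reliable prediction.

**Theorem 1.** For all sufficiently large $d$, and with absolute implied constants,

$$K(d,0)=\Theta(d\log d),\qquad K(d,\varepsilon)=\Theta\Big(\frac{\log d}{\varepsilon}\Big)\quad\text{for }d^{-1/2}\le\varepsilon\le1.$$

The same orders hold for strong reliability.

*Proof.* Theorems 4 and 5 below give the lower bounds for (3). In Theorem 5, take the largest $r$ with $3\cdot2^r\le d$. Theorems 8 and 9 give the upper bounds in the strong form. ∎

### C. Overconfidence of minimax predictions

Our examples use simple LFs. In a **keyword problem**, $T=2$ and each LF guesses label 1 on a set of instances, called its support, and abstains elsewhere. There is one feature per LF, which indicates a wrong guess. The number of errors of each LF is known exactly, so $\lambda=0$.

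A labeling in $\{1,2\}^n$ is *admissible* if it produces these numbers of errors. Let $C^\circ(\mathcal I)$ be the largest number of instances of $\mathcal I$ that have label 2 in an admissible labeling, and define

$$\rho(h)=\sup_{t>0,\ \mathcal S_{t,1}\ne\emptyset}\ \frac{C^\circ(\mathcal S_{t,1})}{t\,|\mathcal S_{t,1}|}.$$

Since $C^\circ(\mathcal I)\le C(\mathcal I,1)$, a $\kappa$-reliable prediction has $\kappa\ge\rho(h)$. A deterministic method that sees only unlabeled data and error rates returns the same $h$ for all admissible labelings. Hence, lower bounds on $\rho$ describe mistakes that occur for some true labeling, and sharper intervals cannot remove them.

**Theorem 2.** For all integers $m\ge2$ and $N\ge3$, there is a keyword problem with $m$ LFs, each with error rate $1/(N+1)$ on its support, in which MMP has $\rho\ge(N-1)^m$. In the same problem, some element of $\mathcal U$ is strongly $(1+1/N)$-reliable.

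*Proof.* Let all the supports share a block $\mathcal B$ of $b\ge1$ instances, and give each LF $Nb$ further instances of its own. Each LF makes $b$ errors. The labeling with label 2 exactly on $\mathcal B$ is admissible.

MMP is the unique maximum-entropy element of $\mathcal U$ [4, Theorem 1]. By symmetry, it gives label 2 a probability $v$ on $\mathcal B$ and $v'=(1-v)/N$ elsewhere. Setting the derivative of the entropy to zero gives

$$\frac v{1-v}=\Big(\frac{v'}{1-v'}\Big)^m\le(N-1)^{-m}.$$

Thus $0<v<v'$, so $\mathcal S_{v,1}=\mathcal B$ and $\rho\ge1/v\ge(N-1)^m$.

The constant prediction $h_i(2)=1/(N+1)$ lies in $\mathcal U$. Its only nonempty threshold group is the whole dataset, of size $n=(1+mN)b$. The ratio $C/E_h$ is at most $mb(N+1)/n\le1+1/N$ for label 1, and at most $(N+1)/N$ for label 2. ∎

For example, with two LFs that are 99% accurate, MMP assigns probability above $0.9998$ to a group whose labels may all be wrong. This does not contradict [1], because the interval of that group is $[0,1]$.

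## III. Lower bounds for contained predictions

This section shows that every contained prediction can be forced to be overconfident. Both constructions have many layers of very different sizes. The errors can be concentrated in any one layer, whereas a contained prediction has to divide a single error budget among all of them.

**Lemma 3.** Suppose that the instances of a keyword problem are partitioned into $\mathcal A_0,\mathcal A_1,\dots,\mathcal A_L$, and let $\beta_\ell=2^{\ell-L}$. Assume that

1. $\mathcal A_1\neq\emptyset$ and $|\mathcal A_{\ell+1}|\ge2|\mathcal A_\ell|$ for $1\le\ell<L$;
2. $C^\circ(\mathcal I)\ge\beta_\ell|\mathcal I|$ for all $\mathcal I\subseteq\mathcal A_\ell$ and $\ell\ge1$;
3. $C^\circ(\mathcal I)\ge|\mathcal I|/2$ for all $\mathcal I\subseteq\mathcal A_0$.

If $a>0$ and a prediction $h$ satisfies

$$\sum_{\ell=1}^L\frac{E_h(\mathcal A_\ell,1)}{\beta_\ell|\mathcal A_\ell|}\le a,\tag{4}$$

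then $\rho(h)\ge L/(12a)$.

*Proof.* Choose an $\ell$ whose term in (4) is at most $a/L$. Let $t=2a\beta_\ell/L$, $\mathcal S=\mathcal S_{t,1}$, and $c=C^\circ(\mathcal S)$. By Markov's inequality, $\mathcal S$ contains at least half of $\mathcal A_\ell$. The three assumptions give

$$|\mathcal S\cap\mathcal A_0|\le2c,\qquad\sum_{j\ge\ell}|\mathcal S\cap\mathcal A_j|\le\sum_{j\ge\ell}\frac c{\beta_j}\le\frac{2c}{\beta_\ell},$$

$$\sum_{1\le j<\ell}|\mathcal A_j|\le|\mathcal A_\ell|\le2|\mathcal S\cap\mathcal A_\ell|\le\frac{2c}{\beta_\ell}.$$

Hence $|\mathcal S|\le6c/\beta_\ell$, and $\rho(h)\ge\beta_\ell/(6t)=L/(12a)$. ∎

### A. Containment with slack

A tree with $m$ leaves provides about $\log m$ layers. The next construction links about $1/\varepsilon$ trees so that they share one budget.

**Theorem 4.** Let $0<\varepsilon\le1$ and $m\ge8/\varepsilon$. There is a keyword problem with at most $m$ LFs in which every $\varepsilon$-contained prediction has

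$$\rho(h)\ge\frac1{36}\Big\lfloor\frac1\varepsilon\Big\rfloor\Big\lfloor\log_4\frac{\varepsilon m}2\Big\rfloor.$$

*Proof.* Let $N=\lfloor1/\varepsilon\rfloor$, $J=\lfloor\log_4(\varepsilon m/2)\rfloor$, and $L=NJ$. For $s=1,\dots,N$, let $B_s=4^{(s-1)J}$.

*Instances.* For each $s$, take a complete 4-ary tree whose level $j\in\{1,\dots,J\}$ has $4^{j-1}$ nodes. With $\ell=(s-1)J+j$, place $B_s/\beta_\ell$ instances at each node of level $j$, and let $\mathcal A_\ell$ consist of all the instances at that level. Then $\beta_\ell|\mathcal A_\ell|=4^{\ell-1}$, so the layers double in size.

Add blocks $\mathcal P_s$ for $s>1$ and $\mathcal Q_s$ for $s<N$, each with $B_s$ instances, and set $\mathcal P_1=\mathcal Q_N=\emptyset$. These blocks form $\mathcal A_0$.

*LFs.* There are two types.

- For each root-to-leaf path of tree $s$, a *path LF* is supported on the path's instances together with $\mathcal P_s\cup\mathcal Q_s$. It makes $B_s$ errors.
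- For $s<N$, split $\mathcal P_{s+1}$ into $4^J$ pieces of size $B_s$. For each piece, a *link LF* is supported on that piece together with $\mathcal Q_s$. It makes $B_s$ errors.

The number of LFs is at most $2N4^J\le m$.

*Admissible labelings.* Choose a tree $s$ and a level $j$. Give label 2 to any $B_s$ instances at each node of that level, to every $\mathcal P_{s'}$ with $s'>s$, and to every $\mathcal Q_{s'}$ with $s'<s$. Give label 1 to the rest. Each LF then has its prescribed number of errors.

The free choice within nodes gives assumption 2 of Lemma 3. The choice $s=1$ makes all the $\mathcal P$ blocks wrong, and $s=N$ makes all the $\mathcal Q$ blocks wrong. This gives assumption 3.

*Budget.* Let $h$ be $\varepsilon$-contained. Write $a_s=E_h(\mathcal P_s,1)/B_s$ and $b_s=E_h(\mathcal Q_s,1)/B_s$, and let $\pi_s$ be the sum of the terms of (4) that belong to tree $s$. Applying (2) with label 1 to the path supports and averaging over paths gives

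$$\pi_s+a_s+b_s\le1+\varepsilon.$$

A link support $\mathcal I$ has size $2B_s$ and $C(\mathcal I,2)=B_s$. Thus (2) with label 2 gives $E_h(\mathcal I,1)\ge(1-\varepsilon)B_s$. Averaging over pieces gives $b_s+a_{s+1}\ge1-\varepsilon$. Therefore

$$\sum_s\pi_s\le N(1+\varepsilon)-(N-1)(1-\varepsilon)=1+(2N-1)\varepsilon\le3,$$

and Lemma 3 applies with $a=3$. ∎

### B. Exact containment

Without slack, the prediction must respect every linear combination of the LFs' error counts. This allows $m$ LFs to link about $m\log m$ layers.

**Theorem 5.** Let $r\ge5$ be an integer and $m=3\cdot2^r$. There is a keyword problem with $m$ LFs in which every 0-contained prediction has $\rho(h)\ge m(r-4)/216$.

*Proof.* Lemma 11 in Appendix A provides a linear functional $w$ on $\mathbb R^m$ whose kernel has a basis $\mathbf k_1,\dots,\mathbf k_{m-1}\in\{0,1\}^m$. It also provides $\mathbf a_1,\dots,\mathbf a_L\in\{0,1\}^m$, with $L\ge m(r-4)/18$, such that the values $\omega_\ell=w(\mathbf a_\ell)$ are positive integers with $\omega_\ell\ge4\omega_{\ell+1}$.

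Each vector $\mathbf a_\ell/\omega_\ell-\mathbf a_1/\omega_1$ is rational and lies in the kernel. Choose a positive integer $B$, divisible by every $\omega_\ell$, such that

$$B\Big(\frac{\mathbf a_\ell}{\omega_\ell}-\frac{\mathbf a_1}{\omega_1}\Big)=\sum_jz_{\ell j}\mathbf k_j$$

with all $z_{\ell j}$ integers. Let $Z$ be a positive integer with $Z\ge\max|z_{\ell j}|$.

The *pattern* of an instance is the vector in $\{0,1\}^m$ indicating which supports contain it. Let $\mathcal A_\ell$ consist of $B/(\omega_\ell\beta_\ell)$ instances with pattern $\mathbf a_\ell$, so that the layers at least double in size. Let $\mathcal A_0$ contain a block of $2Z$ instances with pattern $\mathbf k_j$ for each $j$. Prescribe the vector of error counts

$$\frac B{\omega_1}\mathbf a_1+Z\sum_j\mathbf k_j.\tag{5}$$

For each $\ell$, an admissible labeling is obtained by placing label 2 on any $B/\omega_\ell$ instances of $\mathcal A_\ell$ and on any $Z-z_{\ell j}$ instances of each block $j$. This gives assumption 2 of Lemma 3. Since $z_{1j}=0$, the case $\ell=1$ gives assumption 3.

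Applying (2) with both labels to each support shows that a 0-contained $h$ predicts exactly the counts (5). Applying $w$ to this identity gives $\sum_\ell\omega_\ell E_h(\mathcal A_\ell,1)=B$, which is (4) with $a=1$. ∎

## IV. Reliable predictions by smoothing

This section shows that moving any $p^0\in\mathcal U$ slightly toward the uniform distribution, by an amount that depends on the instance, achieves the factor $O(\varepsilon^{-1}\log d)$.

### A. Unions of certified groups

The dependence on $d$ comes from the following fact. Take any number of groups, each with at most $2^k$ worst-case mistakes. After a few instances are removed from each, their union has only $O(d2^k)$ worst-case mistakes.

Fix $p^0\in\mathcal U$, and let $s_i$ be the label with $p_i^0(s_i)>1/2$ whenever there is one.

**Lemma 6.** There are sets $\mathcal F_k\subseteq\mathcal F_{k+1}$, $k\in\mathbb Z$, of instances for which $s_i$ exists, such that

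(a) $\sum_{i\in\mathcal F_k}(1-p_i(s_i))\le6d\,2^k$ for all $p\in\mathcal U$;

(b) $|\mathcal I\setminus\mathcal F_k|\le4C(\mathcal I,y)$ whenever $C(\mathcal I,y)\le2^k$.

*Proof.* For $\mu\in\mathbb R^d$, write $f_\mu(i,y')=\Phi(\Lambda_i,y')^\top\mu$ and

$$g_\mu(i,y')=\max_{y''}f_\mu(i,y'')-f_\mu(i,y')\ge0.$$

Fix $(\mathcal I,y)$, and let $c=C(\mathcal I,y)$ and $\chi(i,y')=\mathbb I\{i\in\mathcal I,\ y'\ne y\}$. Linear programming duality [1, Appendix A] gives

$$c=\min_\mu\ n(\lambda^\top|\mu|-\hat\tau^\top\mu)+\sum_i\max_{y'}\{f_\mu(i,y')+\chi(i,y')\}.$$

Fix a minimizer $\mu$ for this pair. Every $p\in\mathcal U$ satisfies $\sum_i\mathbb E_{p_i}f_\mu(i,\cdot)\ge n(\hat\tau^\top\mu-\lambda^\top|\mu|)$. Hence

$$\sum_i\mathbb E_{p_i}g_\mu(i,\cdot)+\sum_i\max_{y'}\{\chi(i,y')-g_\mu(i,y')\}\le c,\tag{6}$$

and every term in both sums is nonnegative.

Define the *core* of $(\mathcal I,y)$ as the set of $i\in\mathcal I$ such that $p_i^0(y)>1/2$ and $g_\mu(i,y')\ge1/2$ for all $y'\ne y$. At most $2c$ instances of $\mathcal I$ fail the first condition, because $p^0\in\mathcal U$. At most $2c$ fail the second, by (6). Let $\mathcal F_k$ be the union of the cores of all pairs with $C(\mathcal I,y)\le2^k$. This proves (b).

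For (a), we use a barycentric spanner [10]. Among the finitely many minimizers fixed for these pairs, choose a basis $\mu_1,\dots,\mu_{d'}$ of their span with the largest volume. By Cramer's rule, each of the minimizers is a combination of this basis with coefficients in $[-1,1]$. Let $G=\sum_jg_{\mu_j}$. By (6),

$$\sum_i\mathbb E_{p_i}G(i,\cdot)\le d\,2^k\quad\text{for all }p\in\mathcal U.$$

If $i\in\mathcal F_k$, the minimizer $\mu$ of a core containing $i$ satisfies, for all $y'\ne s_i$,

$$\tfrac12\le f_\mu(i,s_i)-f_\mu(i,y')\le\sum_j|g_{\mu_j}(i,y')-g_{\mu_j}(i,s_i)|\le G(i,y')+G(i,s_i).$$

Multiply by $p_i(y')$ and sum over $y'\ne s_i$. Since $G(i,s_i)\le2\mathbb E_{p_i^0}G(i,\cdot)$, we get

$$1-p_i(s_i)\le2\mathbb E_{p_i}G(i,\cdot)+4\mathbb E_{p_i^0}G(i,\cdot).$$

Summing over $\mathcal F_k$ proves (a). ∎

### B. Continuous threshold groups

We resolve the circularity between predictions and groups with Kakutani's theorem [11]. It states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

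Threshold groups change discontinuously at ties, so we first need a continuous substitute. Let $\psi(x)=\min\{1,(1-x)_+\}$ and $u_i(y)=1-h_i(y)$. For $\eta>0$, define

$$D_{i,y}=\eta+\sum_ju_j(y)\,\psi\Big(\frac{u_j(y)-u_i(y)}\eta\Big),\qquad\mathcal D_y(x)=\{i:D_{i,y}\le x\}.$$

The quantity $D_{i,y}$ is positive and continuous in $h$. It approximates the number of mistakes predicted among the instances that are at least as confident as $i$.

**Lemma 7.** (a) $E_h(\mathcal D_y(x),y)\le x$ for all $h$, $y$, and $x>0$.

(b) Suppose that for each $\eta>0$ a prediction $h^\eta$ satisfies $C(\mathcal D_y(x),y)\le\kappa x$ for all $y$ and $x>0$. Then every limit point of $h^\eta$ as $\eta\to0$ is strongly $\kappa$-reliable.

*Proof.* For (a), take the $i\in\mathcal D_y(x)$ with the largest $u_i(y)$. Every member of $\mathcal D_y(x)$ has weight 1 in the sum defining $D_{i,y}\le x$.

For (b), pass to a sequence $h^\eta\to h$, and let $\mathcal S$ be a threshold group of $h$ for label $y$. If $i\in\mathcal S$ and $j\notin\mathcal S$, then $u_j(y)-u_i(y)$ has a positive limit, so the weight of $j$ in $D_{i,y}$ is eventually zero. Hence $\limsup D_{i,y}\le E_h(\mathcal S,y)$ for $i\in\mathcal S$. For each $x>E_h(\mathcal S,y)$, we eventually have $\mathcal S\subseteq\mathcal D_y(x)$, and so $C(\mathcal S,y)\le\kappa x$. ∎

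### C. Guarantees for smoothed predictions

**Theorem 8.** Let $\mathcal U$ be any nonempty set of the form (1), with $d$ real-valued features and any $T\ge2$. Let $p^0\in\mathcal U$ and $0<\varepsilon\le1$, and set $W=\lceil\log_2(24d)\rceil$ and $\theta=\varepsilon/(W+5)$. There is $\gamma\in[0,\theta]^n$ such that

$$h_i(y)=(1-\gamma_i)\,p_i^0(y)+\gamma_i/T\tag{7}$$

is $\varepsilon$-contained and strongly $\kappa$-reliable with $\kappa=16(W+5)/\varepsilon$.

*Proof.* Fix $\eta>0$ and write $u_i^0(y)=1-p_i^0(y)$. Since $\theta\le1/2$, every prediction of the form (7) satisfies

$$\tfrac12\big(u_i^0(y)+\gamma_i\big)\le u_i(y)\le u_i^0(y)+\gamma_i.\tag{8}$$

*Construction.* Let $k$ range over the finitely many values $\lceil\log_2C(\mathcal I,y)\rceil$ with $C(\mathcal I,y)>0$, and set $x_k=\theta2^{k-4}$. Given $\gamma$, and given $q^{k,y}\in\mathcal U$ for each $(k,y)$, compute $D$ from (7) and define

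$$z_i^{k,y}=\mathbb I\{i\notin\mathcal F_{k-W}\}\,\psi\Big(\frac{D_{i,y}}{x_k}-1\Big),\qquad e_i^{k,y}=z_i^{k,y}\big(p_i^0(y)-q_i^{k,y}(y)\big)_+.$$

These quantities lie in $[0,1]$ and are continuous in $\gamma$ and the $q^{k,y}$. By Kakutani's theorem, we can choose these variables so that

$$\gamma_i=\theta\max_{k,y}e_i^{k,y},\qquad q^{k,y}\in\arg\max_{q\in\mathcal U}\sum_iz_i^{k,y}(1-q_i(y)).\tag{9}$$

Lemma 7(a) and (8) give

$$\sum_{i\in\mathcal D_y(2x_k)}\big(u_i^0(y)+\gamma_i\big)\le4x_k=\theta2^{k-2}.\tag{10}$$

Both $z^{k,y}$ and $e^{k,y}$ vanish outside $\mathcal D_y(2x_k)$, and $e_i^{k,y}\le\gamma_i/\theta$. Therefore

$$\sum_ie_i^{k,y}\le2^{k-2}.\tag{11}$$

*Reliability.* Let $\mathcal S=\mathcal D_y(x)$ have $c=C(\mathcal S,y)>0$. Set $k=\lceil\log_2c\rceil$ and $\mathcal F=\mathcal F_{k-W}$. Suppose that $x\le x_k$. Then $z^{k,y}=1$ on $\mathcal S\setminus\mathcal F$, and (9) gives

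$$C(\mathcal S\setminus\mathcal F,y)\le\sum_iz_i^{k,y}\big(1-q_i^{k,y}(y)\big)\le\sum_{i\in\mathcal D_y(2x_k)\setminus\mathcal F}\Big(u_i^0(y)+\frac{\gamma_i}\theta\Big).$$

In $\mathcal S\cap\mathcal F$, Lemma 6(a) covers the instances with $s_i=y$, and the others have $u_i^0(y)>1/2$. Thus

$$C(\mathcal S\cap\mathcal F,y)\le6d\,2^{k-W}+2\sum_{i\in\mathcal S\cap\mathcal F}u_i^0(y).$$

The two sums run over disjoint subsets of $\mathcal D_y(2x_k)$. Using $2\le1/\theta$, $2^W\ge24d$, and (10), we obtain $c\le2^{k-2}+2^{k-2}$. This contradicts $c>2^{k-1}$. Hence $x>x_k$, and $c\le2^k<16x/\theta=\kappa x$.

*Containment.* Fix $(\mathcal I,y)$ and let $c=C(\mathcal I,y)$. For $y'\ne y$, we have $e_i^{k,y'}\le p_i^0(y')\le u_i^0(y)$. We also have $e_i^{k,y}\le1-q_i^{k,y}(y)$. If $c=0$, these inequalities give $\gamma=0$ on $\mathcal I$, and (2) holds.

Otherwise, let $k_0=\lceil\log_2c\rceil$. We bound $\sum_{i\in\mathcal I}\gamma_i/\theta$ by splitting the maximum in (9) into four parts.

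- Labels $y'\ne y$ contribute at most $\sum_{i\in\mathcal I}u_i^0(y)\le c$.
- Label $y$ with $k\le k_0$ contributes at most $\sum_{k\le k_0}2^{k-2}=2^{k_0-1}<c$, by (11).
- Label $y$ with $k_0<k<k_0+W$ contributes at most $(W-1)c$, because each $q^{k,y}$ lies in $\mathcal U$.
- Label $y$ with $k\ge k_0+W$ contributes nothing on $\mathcal F_{k_0}$. Its contribution is thus at most $|\mathcal I\setminus\mathcal F_{k_0}|\le4c$, by Lemma 6(b).

It follows that $\sum_{i\in\mathcal I}\gamma_i\le\theta(W+5)c=\varepsilon c$, and (8) gives (2).

Finally, take a limit point of $\gamma$ as $\eta\to0$. Condition (2) is closed, and Lemma 7(b) gives strong reliability. ∎

The smoothing (7) preserves the order of the labels at every instance, and it increases every log-loss by at most $-\ln(1-\theta)\le2\theta$. If $p^0$ is MMP, the smoothed prediction therefore has the same most likely labels, and its worst-case log-loss is within $2\varepsilon/(W+5)$ of the minimax risk.

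## V. Reliable predictions inside the uncertainty set

This section gives two bounds for predictions that belong to $\mathcal U$, and hence keep the exact containment of MMP.

### A. Dependence on the number of features

An *elementary vector* of a subspace is a nonzero vector with minimal support. We use two classical facts [12, Lemma 2.1 and Proposition 3.2].

- Every vector $z$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $z$.
- In the kernel of an integer matrix, the ratio of two nonzero entries of an elementary vector is at most the largest absolute subdeterminant of the matrix.

**Theorem 9.** Let $T=2$, let $\Phi$ take values in $\{0,1\}^d$, and set $\Gamma=(d+1)d^{d/2}$. Some $h\in\mathcal U$ is strongly $\kappa$-reliable with

$$\kappa=3+8\lceil\log_2(2\Gamma^2)\rceil=O(d\log d).$$

*Proof.* In the coordinates $v_i=p_i(2)$, the set $\mathcal U$ is defined by coordinatewise bounds on $(v,Mv)$ for a matrix $M\in\{0,\pm1\}^{d\times n}$. An elementary vector $g$ of the kernel of $[M,-I]$ has at most $d+1$ nonzero entries. By Hadamard's bound on subdeterminants,

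$$\|g\|_1\le\Gamma|g_j|\quad\text{whenever }g_j\ne0.\tag{12}$$

Fix $\eta>0$. Kakutani's theorem gives an $h\in\mathcal U$ that maximizes

$$p\mapsto\sum_{i,y'}\frac{1-p_i(y')}{D_{i,y'}}\tag{13}$$

over $\mathcal U$, where $D$ is computed from $h$.

Fix $y$ and $x>0$. Let $\mathcal S=\mathcal D_y(x)$, and let $q\in\mathcal U$ attain $c=C(\mathcal S,y)$. Decompose $q-h$, in the coordinates $(v,Mv)$, into elementary vectors with matching signs. Adding any subcollection of them to $h$ gives a point of $\mathcal U$, because every coordinate stays between its values at $h$ and $q$.

At instance $i$, a vector $g$ raises the error $1-p_i(y')$ of one label by $|g_i|$ and lowers that of the other label by $|g_i|$. Define the *gain* of $g$ as the sum of its raises on the pairs $(i,y)$ with $i\in\mathcal S$. By Lemma 7(a), the gains add up to at least $c-x$.

Discard the vectors that lower the error of some pair with $D_{i,y'}\le x/\Gamma$. Under $h$, these pairs have total error at most $2x/\Gamma$. Since the signs match, this also bounds the total amount by which they are lowered. By (12), the discarded vectors have total norm at most $2x$.

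Discard also the vectors with zero gain. The remaining vectors have total gain $Q\ge c-3x$, and their total norm is at most $\Gamma Q$ by (12). Adding them to $h$ affects (13) as follows.

- The raises contribute at least $Q/x$.
- Lowering pairs with $D_{i,y'}>2\Gamma x$ costs at most $\Gamma Q/(2\Gamma x)=Q/(2x)$.
- Lowering pairs with $x/\Gamma<D_{i,y'}\le2\Gamma x$ costs at most the sum of $u_i(y')/D_{i,y'}$ over these pairs. This range is covered by $\lceil\log_2(2\Gamma^2)\rceil$ intervals of the form $(a,2a]$. By Lemma 7(a), each interval contributes at most 2 per label.

Since $h$ maximizes (13), we get $Q/(2x)\le4\lceil\log_2(2\Gamma^2)\rceil$, and so $c\le\kappa x$. Lemma 7(b) and the compactness of $\mathcal U$ complete the proof. ∎

### B. Dependence on the number of instances

Let $\mathcal N_y$ be the set of instances with $p_i(y)<1$ for some $p\in\mathcal U$. Consider the convex program

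$$\max_{h\in\mathcal U}\ \sum_{y\in\mathcal Y}\ \min_\pi\sum_{i\in\mathcal N_y}\frac{\ln(1-h_i(y))}{\pi(i)},\tag{14}$$

where $\pi$ ranges over the bijections from $\mathcal N_y$ to $\{1,\dots,|\mathcal N_y|\}$. The minimizing bijections are exactly those that rank the instances by increasing $1-h_i(y)$. The concave objective and a supergradient are therefore computed by sorting.

Program (14) is a rank-weighted form of proportional fairness [13]. Related logarithmic factors appear in approximate majorization [14] and in false discovery control under arbitrary dependence [15].

**Theorem 10.** For every nonempty set of the form (1), any solution of (14) is $TH_n$-reliable. Conversely, for every $T\ge2$ and $\delta>0$, there are problems with arbitrarily large $n$ and exactly known LF error rates in which no prediction inside all the intervals is $(1-\delta)T\ln n$-reliable. The number of LFs in these problems grows with $n$.

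*Proof.* The objective is upper semicontinuous, and it is finite on the relative interior of $\mathcal U$. Hence a maximizer $h$ exists, and it has $u_i(y)>0$ for $i\in\mathcal N_y$.

For any $q\in\mathcal U$, the derivative at $h$ in the direction $q-h$ is nonpositive. The directional derivative of a minimum of finitely many smooth functions is attained by one of the minimizing functions. Thus there are increasing rankings $\pi_y$ with

$$\sum_y\sum_{i\in\mathcal N_y}\frac{1-q_i(y)}{\pi_y(i)\,u_i(y)}\le\sum_y\sum_{i\in\mathcal N_y}\frac1{\pi_y(i)}\le TH_n.$$

For $i\in\mathcal S_{t,y}\cap\mathcal N_y$, we have $\pi_y(i)\le|\mathcal S_{t,y}|$ and $u_i(y)\le t$. Outside $\mathcal N_y$, we have $q_i(y)=1$. Therefore $E_q(\mathcal S_{t,y},y)\le TH_n\,t\,|\mathcal S_{t,y}|$, as required. Appendix B proves the converse. ∎

## VI. Conclusion

A prediction inside the confidence intervals of [1] cannot always have thresholds that deliver their nominal error rates. For two classes and $d$ binary features, the unavoidable factor is $\Theta(d\log d)$. A constant relative slack reduces it to $\Theta(\log d)$, and a slightly smoothed minimax prediction attains this order. Without smoothing, the factor of the minimax prediction is unbounded already for two LFs.

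**Limitations and future work:** Theorems 8 and 9 rely on fixed points and do not give efficient algorithms. Program (14) is explicit, but its guarantee depends on $n$ and is stated only for (3). The lower bounds are worst-case constructions, in which the offending threshold is close to 1 and its group may be a small part of the dataset. We have not evaluated the predictions on benchmark data. Our bounds on $K(d,\varepsilon)$ also leave a gap for $0<\varepsilon\le1/d$.

## Appendix A. Binary vectors with many scales

Linear functionals with about $m\log m$ geometrically separated values on $\{0,1\}^m$ are known. The construction is attributed to Goldmann (see [16]), and the underlying recursion goes back to Håstad [17] (see also [18]). We also need the kernel to have a binary basis, so we give a complete proof of a variant.

**Lemma 11.** Let $r\ge5$ and $m=3\cdot2^r$. There are a linear functional $w$ on $\mathbb R^m$, whose kernel has a basis in $\{0,1\}^m$, and vectors $\mathbf a_1,\dots,\mathbf a_L\in\{0,1\}^m$ with $L\ge m(r-4)/18$, such that the $w(\mathbf a_\ell)$ are positive integers and $w(\mathbf a_\ell)\ge4w(\mathbf a_{\ell+1})$.

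*Proof.* The monomials $b_V(\xi)=\prod_{j\in V}\xi_j$, for $V\subseteq\{1,\dots,r\}$, form a basis of the real functions on $\{0,1\}^r$. For $R\subseteq V$, let

$$v_{V,R}(\xi)=\prod_{j\in R}(2\xi_j-1)\prod_{j\in V\setminus R}\xi_j.$$

This function takes values in $\{0,\pm1\}$. It equals $2^{|R|}b_V$ plus an integer combination of the $b_{V'}$ with $V'\subsetneq V$, whose coefficients have absolute value at most $2^{|R|-1}$.

List the sets of size at least 3 as $V_1,V_2,\dots$ in nondecreasing order of size. Define a linear functional $\varphi$ by $\varphi(b_V)=0$ for $|V|\le2$ and $\varphi(b_{V_j})=\alpha_j$, where

$$\alpha_1=1,\qquad\alpha_{j+1}=\varphi(v_{V_j,V_j}).$$

The right side involves only $\alpha_1,\dots,\alpha_j$. We claim that the $\alpha_j$ are positive integers with $\sum_{i<j}\alpha_i\le\alpha_j/2$. If this holds up to $j$, then

$$\tfrac34\,2^{|R|}\alpha_j\le\varphi(v_{V_j,R})\le\tfrac54\,2^{|R|}\alpha_j.\tag{15}$$

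In particular $\alpha_{j+1}\ge6\alpha_j$, which continues the induction.

For each $j$, choose one $R\subseteq V_j$ of each size $0,3,6,\dots$ not exceeding $|V_j|-3$. List the functions $v_{V_j,R}$ by $j$ and then by $|R|$. By (15), consecutive values of $\varphi$ grow by a factor of at least $8\cdot3/5>4$. This includes the passage from $j$ to $j+1$, because $\varphi(v_{V_{j+1},\emptyset})=\varphi(v_{V_j,V_j})$. The length of the list is

$$\sum_V\Big\lfloor\frac{|V|}3\Big\rfloor\ge\frac{2^r(r/2-2)}3=\frac{m(r-4)}{18}.$$

The functions $b_V$ with $|V|\le2$ and the functions $b_{V_{j+1}}-v_{V_j,V_j}$ lie in the kernel of $\varphi$. There are $2^r-1$ of them, and they are independent by triangularity, so they span the kernel. All take values in $\{-1,0,1,2\}$.

Index the coordinates of $\mathbb R^m$ by $\{0,1\}^r\times\{1,2,3\}$, and let

$$\sigma(z)(\xi)=z_{\xi,1}+z_{\xi,2}-z_{\xi,3}.$$

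Every function with values in $\{-1,0,1,2\}$ has a binary preimage under $\sigma$. The kernel of $\sigma$ is spanned by the binary vectors equal to $(1,0,1)$ or $(0,1,1)$ at one $\xi$ and zero elsewhere. Hence the kernel of $w=\varphi\circ\sigma$ is spanned by binary vectors. Binary preimages of the listed functions, taken in reverse order, give the $\mathbf a_\ell$. ∎

## Appendix B. Proof of the lower bound in Theorem 10

Fix $T$ and $a>1$, and let $L$ be large. For each label $y$ and each $\ell\in\{1,\dots,L\}$, create a block $\mathcal A_{y,\ell}$ of $n_\ell=\lceil L^2a^\ell\rceil$ instances and one auxiliary instance $o_{y,\ell}$. Add one more auxiliary instance $o$.

For each $y$, introduce LFs that guess $y$ on the following supports and abstain elsewhere:

- the pair $\{i,o_{y,\ell}\}$, for each $\ell$ and each $i\in\mathcal A_{y,\ell}$;
- the instance $o$ together with one fixed instance from each of $\mathcal A_{y,1},\dots,\mathcal A_{y,L}$.

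Every LF makes exactly one error.

For each $(y^*,\ell^*)$, the following labeling has these error counts. The instances $o$ and $o_{y^*,\ell^*}$ get label $y^*$, and $\mathcal A_{y^*,\ell^*}$ gets a different label. For every other $(y,\ell)$, the block $\mathcal A_{y,\ell}$ gets label $y$ and $o_{y,\ell}$ gets a different label.

The interval of each support, for the label that its LF guesses, is a single point. A prediction inside all the intervals therefore has a constant error $1-h_i(y)=u_{y,\ell}$ on $\mathcal A_{y,\ell}$, with $\sum_\ell u_{y,\ell}=h_o(y)$. The $u_{y,\ell}$ thus add up to 1, so one of them is at most $t=1/(TL)$.

Let $y^*$ be its label, and let $\ell^*$ be the largest index with $u_{y^*,\ell^*}\le t$. Under the labeling for $(y^*,\ell^*)$, the group $\mathcal S_{t,y^*}$ contains at least $n_{\ell^*}$ mistakes. Its correct instances are auxiliary or lie in blocks $\mathcal A_{y^*,\ell}$ with $\ell<\ell^*$. Their number is at most

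$$\frac{n_{\ell^*}}{a-1}+(T+1)L+1.$$

Since $n_{\ell^*}\ge L^2$, the error rate of the group is at least $1-1/a-o(1)$ as $L\to\infty$. Also, $\ln n=(1+o(1))L\ln a$. Hence $\kappa$-reliability requires

$$\kappa\ge\Big(\frac{1-1/a}{\ln a}-o(1)\Big)\,T\ln n.$$

Choosing $a$ close to 1 and then $L$ large proves the claim. ∎

## References

[1] V. Álvarez, S. Mazuelas, S. An, and S. Dasgupta, "Reliable programmatic weak supervision with confidence intervals for label probabilities," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2025, arXiv:2508.03896.

[2] A. Ratner, C. De Sa, S. Wu, D. Selsam, and C. Ré, "Data programming: Creating large training sets, quickly," in *NeurIPS*, 2016.

[3] A. Balsubramani and Y. Freund, "Optimally combining classifiers using unlabeled data," in *COLT*, 2015.

[4] S. An and S. Dasgupta, "Convergence behavior of an adversarial weak supervision method," in *UAI*, 2024, arXiv:2405.16013.

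[5] A. Balsubramani, "Learning to abstain from binary prediction," arXiv:1602.08151, 2016.

[6] F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee, and Y. Sun, "Weak supervision performance evaluation via partial identification," in *NeurIPS*, 2024.

[7] S. Kiyani, H. Hassani, G. Pappas, and A. Roth, "Robust decision making with partially calibrated forecasts," arXiv:2510.23471, 2025.

[8] H. Lang, A. Vijayaraghavan, and D. Sontag, "Training subset selection for weak supervision," in *NeurIPS*, 2022.

[9] C. Gupta, A. Podkopaev, and A. Ramdas, "Distribution-free binary classification: Prediction sets, confidence intervals and calibration," in *NeurIPS*, 2020.

[10] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[11] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.

[12] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," arXiv:2108.03616, 2021.

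[13] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[14] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, 2006.

[15] Y. Benjamini and D. Yekutieli, "The control of the false discovery rate in multiple testing under dependency," *Ann. Statist.*, vol. 29, 2001.

[16] M. X. Goemans, S. Gupta, and P. Jaillet, "Discrete Newton's algorithm for parametric submodular function minimization," in *IPCO*, 2017.

[17] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[18] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, 1997.
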